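# How Accurate Can a Bag-of-Words Histogram Be? Sharp Exponents for Smooth Word Distributions and Large Radii

Claude

*Autonomous unpublished manuscript*

**Abstract** In the statistical framework of Zhang, Jin and Zhou, a visual word is a ball of radius $\rho$, and $m$ random words estimate the similarity of two images with error of order $m^{-1/2}$. We determine how far this exponent can be raised when the error is taken over all pairs of images and the estimate may be any function of the two histograms. We assume that the feature space is the unit ball in a fixed dimension $d\ge2$, that $1<\rho<2$, and that the word distribution has a known, smooth, nondegenerate density supported in the interior. Up to factors $m^{o(1)}$, the best error is $m^{-1/2-1/(2d)}$ for random ball words, $m^{-1/2-1/(d+1)}$ for the best ball words centered in the feature space, and $m^{-1/2-1/d}$ for arbitrary quantization functions. Each rate is proved by a construction and a matching lower bound. In this setting, designing the vocabulary and softening the assignment each give a polynomial gain that no processing of the histograms can replace.

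**Keywords** Bag of words model · Lower bounds · Optimal recovery · Stratified sampling

## 1 Introduction

A bag-of-words representation describes an image by the fraction of its key points assigned to each visual word (Csurka et al., 2004). Zhang et al. (2010) gave this representation a statistical meaning. An image is a distribution $q$ on a feature space $\mathcal X$, and a word is a function $I(\|x-v\|\le\rho)$ with center $v\in\mathcal X$. The true similarity of two images is the product of their responses to a word, averaged over a distribution of centers. Their Theorem 2 estimates it with error $O(m^{-1/2})$ from $m$ random words.

The central limit theorem shows that this rate is correct for their estimator. An improvement must therefore change at least one of three things:

1. the *decoder*, which turns two histograms into a number and is an inner product in their work;
2. the *centers*, which they draw at random;
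3. the *quantization functions*, which are indicators of balls.

We release these choices one after another and find the exact exponent at each stage. The results hold when $\mathcal X$ is the unit ball of $\mathbb R^d$, $1<\rho<2$, and the center distribution is known, smooth and nondegenerate (Assumption 1). The error is the worst case over pairs of images once the vocabulary is fixed.

| Words | Decoder | Error, up to $m^{o(1)}$ | Exponent for $d=2$ |
|---|---|---|---|
| random balls | inner product | $m^{-1/2}$ | $1/2$ |
| random balls | best | $m^{-1/2-1/(2d)}$ (Theorem 1) | $3/4$ |
| best balls | best | $m^{-1/2-1/(d+1)}$ (Theorem 2) | $5/6$ |
| best functions into $[0,1]$ | best | $m^{-1/2-1/d}$ (Theorem 3) | $1$ |

Zhang et al. bound the error for one pair of images at a time. Their rate also holds in the worst case, as in the first row, because intersections of two balls have finite VC dimension. Our lower bounds concern the worst case only.

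The main result is Theorem 2. Its vocabulary combines uniformly scattered centers with centers packed densely along rays. Its lower bound comes from the shortage of centers in a thin shell around a typical key point.

Section 2 discusses earlier work. Section 3 sets up the problem and proves the three theorems. Section 4 concludes.

## 2 Related Work

The exponent $1/2+1/(2d)$ is the classical rate of stratified sampling for sets with smooth boundaries (Beck and Chen, 1987). Bilyk and Lacey (2015) prove that it is optimal, up to logarithms, for approximating spherical distance by the fraction of separating hyperplanes. In our terms, their words are hemispheres and their decoder is fixed. Mao and Xu (2025) prove saturation bounds for linear combinations of fixed ReLU$^k$ neurons on the sphere, which are sharp for quasi-uniform parameters. Liu et al. (2026) study such configuration-dependent bounds on Euclidean domains. Theorem 1 is a counterpart of these results for random balls. Theorem 2 passes that exponent, and its lower bound makes no assumption on the spacing of the centers.

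The Steinhaus longimeter measures length with a few families of parallel lines. Steinerberger (2026) studies its discrepancy, and Korsky (2026) shifts the families independently at random. Our rays adapt Korsky's idea to balls. We use them only for a smoothed part of the similarity, and treat the remainder with thin strata that depend on the key point.

For general features, entrywise low-rank approximation of kernels is studied by Modell (2024) and Budzinskiy (2024). The upper bound in Theorem 3 uses a familiar device: keep a leading subspace exactly and sketch the remainder, as in Meyer et al. (2021).

Three further tools are borrowed. Lemma 1 is the standard duality of optimal recovery (Micchelli and Rivlin, 1977). Lemma 3 is a quantitative form of time reversal for spherical means (see Kuchment and Kunyansky, 2008). Squares of polynomials that vanish at the nodes are a classical source of quadrature lower bounds. We know of no earlier determination of the optimal rate over all vocabularies of balls and all decoders.

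## 3 Optimal Rates for the Bag-of-Words Similarity

We first reduce decoding to an approximation problem. We then build the test functions shared by the lower bounds, and finally treat the three kinds of vocabulary.

### 3.1 The Setting

Write $B(x,r)$ for a closed Euclidean ball and $B_x=B(x,\rho)$. The following assumption is in force throughout.

**Assumption 1** *The dimension $d\ge2$ is fixed, $\mathcal X=B(0,1)\subset\mathbb R^d$, and $1<\rho<2$. The center distribution $P$ has a $C^\infty$ density $p$ with compact support in the interior of $\mathcal X$. Moreover, $p(v_0)>0$ for some $v_0$ with $\|v_0\|>\rho-1$.*

The last condition only excludes the case in which almost every word covers all of $\mathcal X$.

An image is a Borel probability measure on $\mathcal X$. The similarity of Zhang et al. (2010) is
$$s(q,q')=\int q(B_v)\,q'(B_v)\,dP(v)=\iint K(x,y)\,dq(x)\,dq'(y),\qquad K(x,y)=P(B_x\cap B_y).\tag{1}$$
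The kernel $K$ is Lipschitz because $p$ is bounded.

A *vocabulary* $\boldsymbol f$ consists of at most $m$ Borel functions $f_k:\mathcal X\to[0,1]$. The histogram of $q$ is $\boldsymbol h(q)=(\int f_k\,dq)_k$. A *ball word* is the indicator of $B_v$ with $v\in\mathcal X$. We study
$$\mathcal E(\boldsymbol f)=\inf_D\ \sup_{q,q'}\big|D(\boldsymbol h(q),\boldsymbol h(q'))-s(q,q')\big|,\tag{2}$$
where the decoder $D$ is an arbitrary function and may depend on $\boldsymbol f$ and $p$. Clearly $\mathcal E(\boldsymbol f)\le1$.

In all proofs, $\eta>0$ is fixed and arbitrarily small, $\Lambda=m^\eta$, and $m$ is large. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,\rho,p,\eta$. A quantity is *negligible* if it is $O(m^{-N})$ for every $N$, uniformly in the vocabulary.

**Lemma 1** *Let $V$ be the span of $1$ and the functions $f_k$.*

*(a) For each $y\in\mathcal X$, some $g\in V$ satisfies $|K(\cdot,y)-g|\le\mathcal E(\boldsymbol f)$ almost everywhere on $\mathcal X$.*

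*(b) If for each $y\in\mathcal X$ some $g\in V$ satisfies $|K(\cdot,y)-g|\le\epsilon$ everywhere on $\mathcal X$, then $\mathcal E(\boldsymbol f)\le4\epsilon$. A decoder with this error picks any two images having the given histograms and returns their similarity.*

*Proof* (a) Let $\Psi\in L^1(\mathcal X)$ annihilate $V$, with $\|\Psi\|_1=2$. Its positive and negative parts are densities of two images with the same histogram. Comparing both with the point mass at $y$ gives
$$\Big|\int K(x,y)\Psi(x)\,dx\Big|\le2\mathcal E(\boldsymbol f).$$
By the Hahn–Banach theorem, this functional on the annihilator of $V$ is represented by some $E\in L^\infty$ with $\|E\|_\infty\le\mathcal E(\boldsymbol f)$. Since $V$ is finite dimensional, $K(\cdot,y)-E\in V$.

(b) If $q$ and $\tilde q$ have the same histogram, then $|\int K(x,y)\,d(q-\tilde q)(x)|\le2\epsilon$ for every $y$. Replace the two images in (1) one at a time. ∎

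The upper bounds use Hoeffding's inequality (Hoeffding, 1963). If independent variables $Z_i$ range over intervals of lengths $b_i$, then with probability at least $1-m^{-3d}$,
$$\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\lesssim\Big(\ln m\sum_i b_i^2\Big)^{1/2}.\tag{3}$$

To make such estimates uniform, fix a $1/m$-net $\mathcal N\subset\mathcal X$ of size $O(m^d)$. Call $B(x,\rho\pm1/m)$, $x\in\mathcal N$, the *net balls*. Every $B_x$ with $x\in\mathcal X$ lies between two net balls whose volumes differ by $O(1/m)$. So if a nonnegative measure approximates a measure of bounded density on all net balls, it does so on all $B_x$ with additional error $O(1/m)$. The same holds for intersections of two balls.

### 3.2 Test Functions for the Lower Bounds

For an integrable, possibly complex function $\Psi$, let $T\Psi(v)=\int_{B_v}\Psi$ be its response to the word centered at $v$.

**Lemma 2** *Let $\boldsymbol f$ consist of ball words and let $\Psi\in L^1(\mathcal X)$. Suppose that $T\Psi$ is negligible at the origin and at every center. Then for every $y\in\mathcal X$, up to a negligible term,*
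$$\Big|\int_{B_y}T\Psi\,dP\Big|\le\mathcal E(\boldsymbol f)\,\|\Psi\|_1 .$$

*Proof* Discard repeated words and words equal to $1$ on $\mathcal X$. Write the function in Lemma 1(a) as $g=c_0+\sum_kc_kf_k$. The boundary sphere of each remaining word contains an interior point of $\mathcal X$ that lies on none of the other spheres. There $g$ jumps by $c_k$ while $K(\cdot,y)$ is continuous. Hence $|c_k|\le2$, and then $|c_0|\le2m+2$.

Since $B_0\supset\mathcal X$, the integral $\int g\Psi=c_0T\Psi(0)+\sum_kc_kT\Psi(v_k)$ is negligible. Finally, $\int K(x,y)\Psi(x)\,dx=\int_{B_y}T\Psi\,dP$ by Fubini's theorem. ∎

We next show that $T\Psi$ can be prescribed, provided that it oscillates radially about some point. Suppose that
$$B(y,2r)\subset\mathcal X,\qquad \lambda r^2\gtrsim\Lambda,\qquad\lambda\le m^{O(1)}.\tag{4}$$
A *$(\lambda,r)$-wave about $y$* is a function
$$F(v)=\int_{1/2}^2g_\tau(v)\,e^{i\lambda\tau\|v-y\|}\,d\mu(\tau),$$
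where $\mu$ has total mass at most $m^{O(1)}$, and each $g_\tau\in C^\infty(\mathbb R^d)$ satisfies
$$\operatorname{supp}g_\tau\subset\{v\in\mathcal X:\big|\|v-y\|-\rho\big|\le r\},\qquad|\partial^\alpha g_\tau|\le C_\alpha(\lambda r/\Lambda)^{|\alpha|}\ \text{ for all }\alpha.\tag{5}$$

**Lemma 3** *For given $y,\lambda,r$ satisfying (4), there is a linear map $F\mapsto\Psi$ such that, for every $(\lambda,r)$-wave $F$ about $y$, the function $\Psi$ is supported in $B(y,2r)$, the difference $T\Psi-F$ is uniformly negligible on $\mathcal X$, and*
$$\|\Psi\|_2\lesssim\lambda^{(d+1)/2}\|F\|_2,\qquad\|\Psi\|_1\lesssim r^{d/2}\lambda^{(d+1)/2}\|F\|_2.\tag{6}$$

*Proof* Translate $y$ to the origin, and use the convention $\hat F(\xi)=\int F(v)e^{-iv\cdot\xi}dv$. The operator $T$ has Fourier multiplier $(2\pi\rho/\|\xi\|)^{d/2}J_{d/2}(\rho\|\xi\|)$. By the integral formulas for Hankel functions (Watson, 1944, §6.12), this multiplier equals
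$$A(\|\xi\|)e^{-i\rho\|\xi\|}+\overline{A(\|\xi\|)}e^{i\rho\|\xi\|},$$
where $|A(t)|\asymp t^{-(d+1)/2}$ and $|A^{(j)}(t)|\le C_jt^{-(d+1)/2-j}$ for large $t$.

Fix a smooth $\beta$ supported in $[1/8,8]$ and equal to $1$ on $[1/4,4]$. Define
$$\hat\Psi^*(\xi)=\beta(\|\xi\|/\lambda)\,A(\|\xi\|)^{-1}e^{i\rho\|\xi\|}\hat F(\xi),$$
and let $\Psi$ be the restriction of $\Psi^*$ to $B(0,2r)$. Plancherel's theorem and the Cauchy–Schwarz inequality give (6).

For the remaining claim it suffices to treat a single $\tau$. We repeatedly use
$$\int e^{i\lambda\varphi}g=\frac i\lambda\int e^{i\lambda\varphi}\operatorname{div}\Big(g\,\frac{\nabla\varphi}{\|\nabla\varphi\|^2}\Big).\tag{7}$$

*The restriction has negligible effect.* Substituting $\xi=\lambda\omega$ writes $\Psi^*(x)$ as a power of $\lambda$ times an oscillatory integral over a bounded set of pairs $(v,\omega)$, with phase
$$\varphi=(x-v)\cdot\omega+\rho\|\omega\|+\tau\|v\|.$$
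On this set $\|v\|\ge1/2$ and $\|\omega\|\ge1/8$, so the derivatives of $\varphi$ of order at least two are bounded. Let $\bar v,\bar\omega$ be the corresponding unit vectors. Then
$$x=\nabla_\omega\varphi+(\|v\|-\rho)\bar v+\rho(\bar v-\bar\omega),\qquad\|\bar v-\bar\omega\|\le4\|\tau\bar v-\omega\|=4\|\nabla_v\varphi\|.$$
Thus $\|\nabla\varphi\|\gtrsim\|x\|$ when $\|x\|\ge2r$. By (4) and (5), each use of (7) gains a factor of order
$$\frac{\lambda r/\Lambda+1/r}{\lambda\|x\|}\lesssim\frac r{\Lambda\|x\|}.$$
Hence $\|\Psi^*-\Psi\|_1$ is negligible.

*The response is $F$.* The Fourier transform of $T\Psi^*$ is
$$\beta\hat F+\beta\,(\overline A/A)\,e^{2i\rho\|\xi\|}\hat F.\tag{8}$$
Where $\beta\ne1$ we have $\|\lambda\tau\bar v-\xi\|\gtrsim\lambda+\|\xi\|$. There, each integration by parts in the integral defining $\hat F(\xi)$ gains a factor $O(\Lambda^{-1}(1+\|\xi\|/\lambda)^{-1})$. So $\|(1-\beta)\hat F\|_1$ is negligible, and the first term of (8) contributes $F$ up to a uniformly negligible error.

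The second term contributes the convolution of $F$ with a kernel whose value at $z$ is an oscillatory integral with phase $z\cdot\omega+2\rho\|\omega\|$. For $\|z\|\le2$ the gradient of this phase has norm at least $2\rho-2>0$. By (7), the kernel is negligible there. Since $F$ is supported in $\mathcal X$, which has diameter $2$, this term is negligible on $\mathcal X$. ∎

For the rest of the paper put $e=v_0/\|v_0\|$ and $y_0=v_0-\rho e$, so that $\|y_0\|<1$. Fix $r_0>0$ such that $B(y_0,2r_0)\subset\mathcal X$ and $p$ is bounded below by a positive constant on $B(v_0,3r_0)$.

### 3.3 Three Kinds of Vocabulary and their Errors

#### 3.3.1 Randomly Sampled Ball Words

**Theorem 1** *Under Assumption 1, let $\boldsymbol f$ consist of $m$ ball words with centers drawn independently from $P$. For every $\varepsilon>0$, with probability tending to $1$ as $m\to\infty$,*
$$m^{-\frac12-\frac1{2d}-\varepsilon}\le\mathcal E(\boldsymbol f)\le m^{-\frac12-\frac1{2d}+\varepsilon}.$$
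*The upper bound is attained by a weighted inner product.*

*Proof of the upper bound* Choose a dyadic length $\ell$ with $2\ln m/m\le\ell^d\lesssim\ln m/m$. Process the dyadic subcubes of $[-1,1]^d$ from side $\ell$ upward. If the unassigned part of a cube has $P$-mass at least $\ell^d$, make it a stratum belonging to that cube. Every stratum then has mass $O(\ell^d)$, and mass less than $\ell^d$ is left at the end.

Extend the centers to an infinite independent sequence, and let $v_Q$ be its first member in the stratum $Q$. The points $v_Q$ are independent, with laws $P(\cdot\mid Q)$. With probability at least $1-1/m$, all occur among the first $m$ centers.

Let $S$ be an intersection of two net balls. The variable $P(Q)I(v_Q\in S)$ has mean $P(Q\cap S)$, and it is constant unless the cube of $Q$ meets $\partial S$. There are $O(\ell^{1-d})$ such cubes over all levels. By (3) and a union bound, with probability tending to $1$,
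$$\sup_{x,y\in\mathcal X}\Big|\sum_QP(Q)I(v_Q\in B_x\cap B_y)-K(x,y)\Big|\lesssim\ell^{(d+1)/2}\sqrt{\ln m}.$$
Integrating against $q\otimes q'$ gives the same bound for the decoder $\sum_QP(Q)\,q(B_{v_Q})\,q'(B_{v_Q})$. ∎

*Proof of the lower bound* Put $\ell=m^{-1/d}/\Lambda$ and $\lambda=\Lambda/\ell$, and fix an integer $J>1/(d\eta)$. The probability that some ball of radius $\ell$ contains $J+1$ centers is $O(m^{J+1}\ell^{dJ})=o(1)$. Suppose that this does not happen.

For small $t>0$ the set $B_{y_0}\setminus B_{y_0-te}$ has positive $P$-mass. So $K(\cdot,y_0)$ is not constant near $y_0$. We can therefore fix a smooth $\Psi_0$ supported in $B(y_0,r_0)$ with
$$\int\Psi_0=0,\qquad\int K(x,y_0)\Psi_0(x)\,dx=1.$$
The smooth function $F_0=T\Psi_0$ vanishes at the origin and wherever $|\|v-y_0\|-\rho|>r_0$.

Fix a smooth $b$ supported in the unit ball with $b(0)=1$, and set
$$F(v)=F_0(v)\prod_{k=1}^m\Big(1-b\Big(\frac{v-v_k}\ell\Big)e^{i\lambda(\|v-y_0\|-\|v_k-y_0\|)}\Big).$$
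This function vanishes at the origin and at all centers. Near any point at most $J$ factors differ from $1$. Expanding the product therefore gives
$$F=F_0+\sum_{j=1}^Jg_j(v)\,e^{ij\lambda\|v-y_0\|},\qquad|\partial^\alpha g_j|\le C_\alpha\ell^{-|\alpha|}.$$
Each $g_j$ is supported within distance $\ell$ of the centers, hence in $\mathcal X$. So the $j$th term is a $(j\lambda,r_0)$-wave about $y_0$.

Adding $\Psi_0$ to the functions supplied by Lemma 3 gives $\Psi$ with $\|\Psi\|_1\lesssim\lambda^{(d+1)/2}$ and $T\Psi-F$ negligible on $\mathcal X$. Also $\int_{B_{y_0}}F\,dP=1+O(m\ell^d)=1+o(1)$. Lemma 2 yields
$$\mathcal E(\boldsymbol f)\gtrsim\lambda^{-(d+1)/2}=m^{-\frac12-\frac1{2d}}\Lambda^{-d-1}.\qquad∎$$

**Remark** The lower bound uses randomness only to exclude tight clusters. It also holds for any centers in the support of $p$ whose mutual distances are at least a constant times $m^{-1/d}$. Spreading the centers evenly therefore cannot improve the exponent.

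#### 3.3.2 Optimally Placed Ball Words

Algorithm 1 clusters some of its centers deliberately. It needs a quadrature rule on the unit sphere $S^{d-1}$. For every $M\ge1$ there are $O(M^{d-1})$ nodes $u_j$ and weights $0\le w_j\lesssim M^{1-d}$ such that
$$\Big|\int_{S^{d-1}}W-\sum_jw_jW(u_j)\Big|\le C_NM^{-N}\|W\|_{C^N}\qquad(N\ge d).\tag{9}$$
To obtain them, split $W$ by a fixed smooth partition of unity and use a grid of spacing $1/M$ in each chart. Poisson summation gives (9).

**Algorithm 1** A vocabulary of rays and scattered centers

1. Set $L=\lfloor m^{1/(d+1)}/\Lambda\rfloor$, and take the nodes of (9) with $M=\Lambda L$.
2. Draw independent uniform $U_j\in[0,1)$. Use the centers $t_{ji}u_j$, where $t_{ji}=(i+U_j)/L^2$ and $0\le i<L^2$.
3. Add $\lfloor m/2\rfloor$ independent uniform centers in $\mathcal X$.
4. Decode as in Lemma 1(b).

Step 2 uses $O(m/\Lambda^2)$ words, so the total is at most $m$. In Step 4, finding an image with a given histogram is a linear feasibility problem with one variable for each cell cut out by the balls.

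**Theorem 2** *Under Assumption 1, for every $\varepsilon>0$ and all sufficiently large $m$,*
$$m^{-\frac12-\frac1{d+1}-\varepsilon}\le\inf_{\boldsymbol f}\mathcal E(\boldsymbol f)\le m^{-\frac12-\frac1{d+1}+\varepsilon},$$
*where the infimum is over all vocabularies of at most $m$ balls of radius $\rho$ centered in $\mathcal X$.*

*Proof of the upper bound* Fix $y\in\mathcal N$. Let $\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Split $p\,1_{B_y}=p_1+p_2$, where
$$p_1(v)=p(v)\,\gamma\big(L(\rho-\|v-y\|)\big).$$
Both parts are nonnegative, and $p_2$ is supported in the shell $\rho-1/L\le\|v-y\|\le\rho$. We approximate each part by a nonnegative measure on the centers. These measures depend on $y$, but not on the net ball $S=B(x,\rho')$ on which we test them.

*The smooth part.* Since $\rho'$ exceeds $1$ by a fixed margin, $S$ is star-shaped about the origin. Its radial function
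$$R(u)=x\cdot u+\sqrt{\rho'^2-\|x\|^2+(x\cdot u)^2}$$
has uniformly bounded derivatives of each order. Thus
$$\int_Sp_1=\int_{S^{d-1}}W,\qquad W(u)=\int_0^{R(u)}p_1(tu)t^{d-1}dt,\qquad\|W\|_{C^N}\le C_NL^N.$$
By (9), replacing the integral over directions by $\sum_jw_jW(u_j)$ causes negligible error.

Give the center $t_{ji}u_j$ the mass $w_jL^{-2}p_1(t_{ji}u_j)t_{ji}^{d-1}$. The mass that ray $j$ puts in $S$ has mean $w_jW(u_j)$. The function $t\mapsto p_1(tu_j)t^{d-1}I(t\le R(u_j))$ has total variation $O(1)$, because $\gamma$ is monotone and $\|tu_j-y\|$ is convex in $t$. So this mass always lies within $O(w_jL^{-2})$ of its mean. The rays are independent, and in (3) we have
$$\sum_jb_j^2\lesssim M^{1-d}L^{-4}\le L^{-d-3}.\tag{10}$$

*The shell.* Use polar coordinates $v=y+tu$. Partition the directions into sets of diameter $O(1/L)$ and measure $\asymp L^{1-d}$. Partition $[\rho-1/L,\rho]$ into $L$ equal intervals. The products are $O(L^d)$ cells of volume $\asymp L^{-d-1}$. On each of them $p_2$ oscillates by $O(1/L)$. Keep the cells that meet the support of $p$. For large $m$ they lie in $\mathcal X$.

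Extend the sample of Step 3 to an infinite sequence, and let $v_Q$ be its first member in the cell $Q$. These points are independent and uniform in their cells. Each belongs to the vocabulary except with probability $\exp(-c\Lambda^{d+1})$. Give $v_Q$ the mass $\operatorname{vol}(Q)p_2(v_Q)$. The total mass in $S$ then has mean $\int_Sp_2$.

We claim that only $O(L^{d-1})$ cells meet both $S$ and its complement. Put $z=x-y$. Then $y+tu\in S$ exactly when
$$u\cdot z\ge\theta(t):=\frac{t^2+\|z\|^2-\rho'^2}{2t}.$$
On the shell, $\theta=\|z\|^2/(2\rho)+O(1/L)$ and $|\theta'|\lesssim1$. Moreover $\theta'\ge1/2$ if $\|z\|\le1$. Every cell in question lies in the set
$$|u\cdot z-\theta(t)|\lesssim\|z\|/L+L^{-2}.\tag{11}$$
It suffices to show that (11) occupies a fraction $O(1/L)$ of the shell. Let $C_0$ be a large constant.

- If $\|z\|\le C_0/L$, then for each $u$ the admissible $t$ lie in an interval of length $O(L^{-2})$.
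- If $\|z\|>C_0/L$, then $u\cdot z/\|z\|$ lies within $O(1/(L\|z\|))$ of $\|z\|/(2\rho)\le1/\rho<1$. This confines $u$ to a zone of measure $O(1/(L\|z\|))$. For each such $u$, the admissible $t$ form a fraction $O(\|z\|)$ of their range. This follows from $\theta'\ge1/2$ when $\|z\|\le1$, and is trivial otherwise.

This proves the claim. The contribution of each of these cells has range $O(L^{-d-1})$, and that of any other cell has range $O(L^{-d-2})$. Hence
$$\sum_Qb_Q^2\lesssim L^{d-1}L^{-2d-2}+L^dL^{-2d-4}\lesssim L^{-d-3}.\tag{12}$$

Apply (3) with (10) and (12), and take a union bound over $y\in\mathcal N$ and the net balls. With probability tending to $1$, every $y\in\mathcal N$ has masses $c_k(y)$ such that
$$\sup_{x\in\mathcal X}\Big|K(x,y)-\sum_kc_k(y)f_k(x)\Big|\lesssim L^{-(d+3)/2}\sqrt{\ln m}.$$
Since $K$ is Lipschitz, the same holds for all $y\in\mathcal X$. Lemma 1(b) completes the proof, because $\frac{d+3}{2(d+1)}=\frac12+\frac1{d+1}$. ∎

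*Proof of the lower bound* Take any vocabulary of ball words, and count the origin as an additional center. Now put
$$L=\lceil m^{1/(d+1)}\rceil,\qquad\sigma=1/(L\Lambda^3).$$

*A shell with few centers.* If $y$ is uniform in $B(y_0,r_0)$, each center lies in the shell $|\|v-y\|-\rho|\le\Lambda\sigma$ with probability $O(\Lambda\sigma)$. Since $m\Lambda\sigma\le L^d/\Lambda^2$, we can fix $y$ for which this shell contains at most $L^d/2$ centers.

Fix a smooth chart $a\mapsto u(a)$ of $S^{d-1}$, defined near $[-1,1]^{d-1}$, with $\|u(a)-e\|\le r_0/\rho$. Use the coordinates
$$v=y+(\rho+t)u(a),\qquad a\in[-1,1]^{d-1},\quad|t|\le r_0.$$
All these points lie in $B(v_0,3r_0)$.

*A function vanishing at these centers.* Consider the span of $e^{2\pi ij\cdot(a,z)}$, $j\in\{1,\dots,L\}^d$, on the unit torus. Take the subspace of functions that vanish at $(a,t/\sigma)$ for every center lying in both the shell and the chart. Its dimension is at least $L^d/2$. For an orthonormal basis $(\pi_i)$ of it, put
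$$\Theta=L^{-d}\sum_i|\pi_i|^2.$$
Then $\Theta$ vanishes at these centers, has degree at most $L$ in each variable, and has mean at least $1/2$. Completing the basis to one of the whole span shows that $0\le\Theta\le1$.

Let $H(z)=\int\cos(\zeta z)\kappa(\zeta)\,d\zeta$, where $\kappa$ is a fixed smooth probability density supported in $[1/2,1]$. Then $H$ is a Schwartz function and $H\ge\cos1$ on $[-1,0]$. Define
$$G(a,z)=\big(H(z)-H(z-1)\big)\,\Theta(a,z).$$
By periodicity of $\Theta$,
$$\int_{-\infty}^0G(a,z)\,dz=\int_{-1}^0H(z)\Theta(a,z)\,dz\ge\cos1\int_{-1}^0\Theta(a,z)\,dz.\tag{13}$$
The frequencies of $G$ in $z$ have the form $2\pi j\pm\zeta$ with $|j|\le L$ and $\zeta\in[1/2,1]$. Their absolute values thus lie in $[1/2,2\pi L+1]$. This gap around zero is what allows us to use Lemma 3.

*Decomposition into waves.* Take a smooth real $\psi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}\zeta)=1$ for $\zeta>0$. Let $\hat G$ be the Fourier transform of $G$ in $z$. Then $G=2\operatorname{Re}\sum_\nu G_\nu$, where $\nu$ runs over the powers of two in $[1/4,16L]$ and
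$$G_\nu(a,z)=\frac\nu{2\pi}\int_{1/2}^2\psi(\tau)\,\hat G(a,\nu\tau)\,e^{i\nu\tau z}\,d\tau.\tag{14}$$
Each $G_\nu$ is the convolution of $G$ in $z$ with a normalized Schwartz kernel of width $1/\nu\le4$. So, uniformly in $\nu$ and $a$,
$$|G_\nu(a,z)|\le C_N(1+|z|)^{-N}.\tag{15}$$

Fix a smooth $\phi\ge0$ supported in $(-1,1)^{d-1}$ whose integer translates sum to $1$. Fix also a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put
$$\lambda_\nu=\nu/\sigma,\qquad r_\nu=1/(\Lambda\nu),\qquad F_\nu(v)=\phi(a)\,\chi(t/r_\nu)\,G_\nu(a,t/\sigma),$$
with $F_\nu=0$ outside the chart. We have $r_\nu\le4/\Lambda$ and
$$\lambda_\nu r_\nu/\Lambda=L\Lambda\gtrsim\max(L,1/r_\nu),$$
so (4) holds. The function $\hat G(\cdot,\zeta)$ is a uniformly bounded trigonometric polynomial of degree at most $L$. By Bernstein's inequality its derivatives of order $j$ are $O(L^j)$. Hence (5) holds as well, and (14) shows that $F_\nu$ is a $(\lambda_\nu,r_\nu)$-wave about $y$. By (15), $\|F_\nu\|_2\lesssim\sqrt\sigma$.

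Let $\Psi_\nu$ be given by Lemma 3, and put $\Psi=2\operatorname{Re}\sum_\nu\Psi_\nu$. Then
$$\|\Psi\|_1\lesssim\sum_\nu(\lambda_\nu r_\nu)^{d/2}(\lambda_\nu\sigma)^{1/2}=(L\Lambda^2)^{d/2}\sum_\nu\nu^{1/2}\lesssim\Lambda^dL^{(d+1)/2}.\tag{16}$$

*Conclusion.* Since $r_\nu/\sigma\gtrsim\Lambda^2$, the cutoffs $\chi$ have negligible effect by (15). Up to a negligible error on $\mathcal X$, the response $T\Psi$ therefore equals $\phi(a)G(a,t/\sigma)$ in the chart and $0$ outside it. It is negligible at every center: in the chart, either $\Theta$ vanishes at the center or $|t|/\sigma>\Lambda$.

Write $dP=\tilde p(a,t)\,da\,dt$ in the chart. The density $\tilde p$ is Lipschitz and bounded below, uniformly in $y$. The ball $B_y$ corresponds to $t\le0$. By (13) and the choice of $\phi$,
$$\int_{B_y}T\Psi\,dP=\sigma\int\phi(a)\,\tilde p(a,0)\int_{-\infty}^0G(a,z)\,dz\,da+O(\sigma^2)\gtrsim\sigma.$$
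Lemma 2 and (16) now give
$$\mathcal E(\boldsymbol f)\gtrsim L^{-(d+3)/2}\Lambda^{-d-3}\asymp m^{-\frac12-\frac1{d+1}}\Lambda^{-d-3}.\qquad∎$$

**Remark** The same count explains the number $d+1$ in both proofs. A shell of thickness $1/L$ around a typical key point holds at most about $m/L$ centers. It carries $L^d$ cells in the upper bound and $L^d$ polynomial coefficients in the lower bound. These quantities balance at $m=L^{d+1}$.

#### 3.3.3 Arbitrary Quantization Functions

**Theorem 3** *Under Assumption 1, for every $\varepsilon>0$ and all sufficiently large $m$,*
$$m^{-\frac12-\frac1d-\varepsilon}\le\inf_{\boldsymbol f}\mathcal E(\boldsymbol f)\lesssim m^{-\frac12-\frac1d}\sqrt{\ln m},$$
*where the infimum is over all vocabularies of at most $m$ Borel functions into $[0,1]$. The upper bound is attained by an affine function of the inner product.*

*Proof of the upper bound* Partition $[-1,1]^d$ into at most $m/4$ cubes of side $O(m^{-1/d})$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the functions constant on each cube. The residual $R_x=1_{B_x}-\Pi1_{B_x}$ is bounded by $1$ and vanishes on cubes that miss $\partial B_x$. So $\|R_x\|^2\lesssim m^{-1/d}$, and
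$$K(x,y)=\langle\Pi1_{B_x},\Pi1_{B_y}\rangle+\langle R_x,R_y\rangle.$$

By the lemma of Johnson and Lindenstrauss (1984), some linear map $\Gamma$ into $\mathbb R^{\lfloor m/4\rfloor}$ preserves $\langle R_x,R_y\rangle$ within $C\sqrt{\ln m/m}\,\|R_x\|\|R_y\|$ for all $x,y\in\mathcal N$. Let $x'$ be the net point nearest to $x$, with ties broken in a fixed order. In orthonormal coordinates, $\Phi(x)=(\Pi1_{B_{x'}},\Gamma R_{x'})$ has at most $m/2$ entries, and
$$\sup_{x,y\in\mathcal X}|\langle\Phi(x),\Phi(y)\rangle-K(x,y)|\lesssim m^{-\frac12-\frac1d}\sqrt{\ln m}.$$

Take the words $(1\pm\Phi_j/c)/2$, where $c=\max_{j,x}|\Phi_j(x)|$. The inner product of two histograms is a constant plus $\iint\langle\Phi(x),\Phi(y)\rangle\,dq\,dq'/(2c^2)$. An affine decoder therefore has the stated error. ∎

*Proof of the lower bound* Let $\mathbf K$ be the positive semidefinite operator on $L^2(\mathcal X)$ with kernel $K$, and let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues. Place $2m+2$ translates of a smooth bump of radius $\ell\asymp m^{-1/d}$, with disjoint supports, in $B(v_0,r_0)$. Multiply them by $e^{i\lambda\|v-y_0\|}$, where $\lambda=\Lambda/\ell$.

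Every $F$ in their span with $\|F\|_2=1$ is a $(\lambda,r_0)$-wave about $y_0$. The function $\Psi$ of Lemma 3 satisfies
$$\langle\mathbf K\Psi,\Psi\rangle=\int|T\Psi|^2dP\gtrsim1\gtrsim\lambda^{-d-1}\|\Psi\|_2^2.$$
In particular the linear map $F\mapsto\Psi$ is injective on this span. The min–max principle gives $\kappa_{2m+2}\gtrsim\lambda^{-d-1}$.

By Lemma 1(a), projecting each $K(\cdot,y)$ onto $V$ approximates $\mathbf K$ within $O(\mathcal E(\boldsymbol f))$ in Hilbert–Schmidt norm. The approximation has rank at most $m+1$. Hence
$$\mathcal E(\boldsymbol f)\gtrsim\Big(\sum_{j>m+1}\kappa_j^2\Big)^{1/2}\ge\sqrt m\,\kappa_{2m+2}\gtrsim m^{-\frac12-\frac1d}\Lambda^{-d-1}.\qquad∎$$

**Remark** This lower bound covers the Voronoi cells of K-means, kernel codebooks (van Gemert et al., 2008), and the smoothed balls of the QKE algorithm of Zhang et al. (2010). Theorems 2 and 3 show that suitable soft words beat every vocabulary of ball words by a factor $m^{1/(d(d+1))-o(1)}$. We do not claim that the particular words of QKE achieve this gain.

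### 3.4 Finitely Many Key Points

Empirical distributions are themselves images in (2), so the upper bounds carry over to sampled key points.

**Corollary 4** *Suppose that a vocabulary and a decoder $D$ have worst-case error at most $\epsilon$. Let $\hat q,\hat q'$ be the empirical distributions of two independent samples, each of at least $n$ independent key points, from $q$ and $q'$. With probability at least $1-\delta$,*
$$|D(\boldsymbol h(\hat q),\boldsymbol h(\hat q'))-s(q,q')|\le\epsilon+\sqrt{\frac1n\ln\frac2\delta}.$$

*Proof* The output is within $\epsilon$ of $s(\hat q,\hat q')$, whose mean is $s(q,q')$. Changing one point in a sample of size $n'$ changes $s(\hat q,\hat q')$ by at most $1/n'$. The squares of these bounds sum to at most $2/n$. By the inequality of McDiarmid (1989), a deviation of at least $t$ has probability at most $2e^{-nt^2}$. ∎

**Remark** The sampling term in Theorem 3 of Zhang et al. (2010) grows with $m$. Here it does not depend on the vocabulary at all.

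## 4 Conclusion

Under Assumption 1, the exponent $1/2$ in the bag-of-words estimate of similarity can be raised by exactly $1/(2d)$ through the decoder. It can be raised by exactly $1/(d+1)$ if the centers are also chosen, and by exactly $1/d$ if the quantization functions are free. These gains are large in low dimension. For $d=128$, no vocabulary and no decoder can raise the worst-case exponent by more than $1/128$.

The condition $\rho>1$ enters both halves of Theorem 2. It makes every ball $B_x$ star-shaped about the origin, and it keeps the second term of (8) outside the feature space. The optimal exponent for ball words with $\rho\le1$ remains open. This range includes the choice of half the average distance used in the experiments of Zhang et al. (2010). We also do not know whether a bilinear decoder can attain the rate of Theorem 2.
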